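# When Oracles Replace Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is *decisive* if it never returns to a language that it has conjectured and abandoned. Baliga, Case, Merkle, Stephan and Wiehagen constructed a class that is **EX**-learnable from text but has no recursive decisive learner, not even under the more liberal criterion **BC**. This paper determines exactly which oracles remove this obstacle. Throughout, the classes are **EX**-learnable without an oracle, and hypotheses are ordinary r.e. indices.

The main result says that every **EX**-learnable class has a decisive $A$-recursive learner if and only if $A$ is *evasive*, a recursion-theoretic property that does not mention learning. The answer is the same for decisive **EX**-learners and decisive **BC**-learners.

As a consequence, the known separation extends to every oracle $A$ strictly below the halting problem, with a class depending on $A$, and fails for the halting problem itself. A single class defeats all oracles of hyperimmune-free degree. On the other hand, each **EX**-learnable class has a decisive **EX**-learner of low degree, so the dependence on $A$ is unavoidable.

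Mathematical Subject Classification: 03D25, 03D28, 68Q32

## 1 Introduction

In Gold's model [11], a learner reads the elements of a language in arbitrary order and outputs a sequence of grammars. It **EX**-learns the language if this sequence always converges to one correct grammar. It **BC**-learns the language if, on every presentation, almost all of the grammars are correct. Osherson, Stob and Weinstein [18] asked whether **EX**-learners can always be made *decisive*, that is, made to avoid every return to an abandoned language.

Fulk, Jain and Osherson [10] showed that decisiveness restricts **BC**-learning. The question for **EX** was settled by the first main theorem of Baliga, Case, Merkle, Stephan and Wiehagen [2, Theorem 7]: *some **EX**-learnable class has no recursive decisive **BC**-learner.* Carlucci, Jain, Kinber and Stephan [5] studied which kinds of wrong conjectures have to be revisited. Kötzing and Palenta [16] reproved the separation for **EX** by a priority argument and separated decisive from strongly decisive learning. A survey is given in [4].

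These separations concern recursive learners. One may ask how much additional computing power makes up for the ban on returning. Oracles are the usual measure of such power in inductive inference [7]. Relativizing the proof in [2] does not answer the question, since it yields a class of sets that are only r.e. in the oracle and a learner that itself uses the oracle.

We give an exact answer. Let $K$ be the halting problem. Call $A$ *evasive* if, for every partial $K$-recursive function $\psi$, the oracle $A$ can list indices of arbitrarily large finite r.e. sets, each together with a number that differs from the value of $\psi$ at the size of that set. Our main result, Theorem 4, says that every **EX**-learnable class has a decisive $A$-recursive learner if and only if $A$ is evasive. This holds for decisive **EX**-learners and for decisive **BC**-learners.

The two halves of the proof, given in Sections 3 and 4, have the following consequences, derived in Section 5.

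- For every $A<_T K$, some **EX**-learnable class has no decisive $A$-recursive **BC**-learner. This includes the incomplete high r.e. oracles. The case $A=\emptyset$ is Theorem 7 of [2], and the statement is false for $A=K$.
- One **EX**-learnable class has no decisive **BC**-learner of hyperimmune-free degree.
- Every **EX**-learnable class has a decisive **EX**-learner of low degree.

Sizes of finite r.e. sets are the values of *limitwise monotonic* functions. Our diagonalizations resemble the construction of a $\Delta^0_2$ set that is not the range of such a function [15]. There is also a parallel with computable stable colourings of pairs. Mileti [17] showed that a $\Delta^0_2$ oracle computing infinite homogeneous sets for all of them is complete. Each single colouring has an incomplete $\Delta^0_2$ infinite homogeneous set [12], although not always a low one [8]. None of these results is used below. Borrowed techniques are credited where they occur.

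## 2 Decisive Learning and Evasive Oracles

Let $\varphi_e^A$ be the $e$-th partial $A$-recursive function and $W_e$ the $e$-th r.e. set. The part $W_{e,s}$ enumerated by stage $s$ contains only numbers below $s$. Fix a recursive pairing bijection with $\langle x,y\rangle\ge\max\{x,y\}$, and an increasing recursive function $u$ with $W_{u(m)}=\{0,\dots,m-1\}$. For a partial function $\psi$, the statement $y\neq\psi(n)$ counts as true when $\psi(n)$ is undefined. As in [2], $\mathrm{id}(L)$ is the least number missing from a set $L\ne\mathbb N$.

A *string* is a finite sequence of natural numbers and pause symbols $\#$, and $\mathrm{rng}(\sigma)$ is the set of numbers in $\sigma$. A string is *over* $L$ if its range is contained in $L$. The prefix relation is written $\preceq$. Strings are effectively coded by natural numbers so that proper prefixes have smaller codes. A *text* for $L$ is an infinite sequence of numbers and pauses whose numbers are exactly the members of $L$.

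A learner $M$ maps strings to indices, and its conjecture on $\sigma$ is $W_{M(\sigma)}$. Even if $M$ uses an oracle, its conjectures are enumerated without one. To learn a class, $M$ must be defined on all prefixes of texts for members of the class and must succeed on all these texts. The word *learnable* always refers to a recursive learner.

**Definition 1.** A total learner $M$ is *decisive* if, for all strings $\sigma_1\preceq\sigma_2\preceq\sigma_3$,
$$W_{M(\sigma_1)}=W_{M(\sigma_3)}\quad\text{implies}\quad W_{M(\sigma_1)}=W_{M(\sigma_2)}.$$
A possibly partial learner for a class $\mathcal C$ is *decisive on $\mathcal C$* if this implication holds whenever $\sigma_3$ is a prefix of a text for a member of $\mathcal C$.

**Definition 2.** A set $A$ *evades* a partial function $\psi$ if there are total $A$-recursive functions $f,g$ such that, for all $k$,
$$k\le |W_{f(k)}|<\infty\qquad\text{and}\qquad g(k)\ne\psi(|W_{f(k)}|).$$
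The set $A$ is *evasive* if it evades every partial $K$-recursive function.

**Remark 3.** Every $A\ge_T K$ is evasive. If the domain of $\psi$ lies below some $n_0$, take $f(k)=u(k+n_0)$ and $g(k)=0$. Otherwise, use $A$ to find some $n\ge k$ in the domain, and take $f(k)=u(n)$ and $g(k)=\psi(n)+1$.

The main result can now be stated.

**Theorem 4.** *For every set $A$, the following are equivalent.*

(a) *Every **EX**-learnable class has a decisive $A$-recursive **EX**-learner.*

(b) *Every **EX**-learnable class $\mathcal C$ has a partial $A$-recursive **BC**-learner that is decisive on $\mathcal C$.*

(c) *$A$ is evasive.*

Clearly (a) implies (b). Theorem 7 below shows that (b) implies (c), and Theorem 8 shows that (c) implies (a). Two remarks prepare the proofs.

**Remark 5.** Fix a recursive enumeration $K_0=\emptyset,K_1,\dots$ of $K$. Let $c_s(m)$ be the last stage $r\le s$ at which a number $\le m$ enters $K$, or $0$ if there is none. Put $c(m)=\lim_s c_s(m)$. The function $c$ is nondecreasing and $K$-recursive.

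If $K\not\le_T A$ and $h$ is total and $A$-recursive, then $\{k:h(k)<c(k)\}$ is infinite and r.e. in $A$. It is r.e. in $A$ because $c$ is approximated from below. If it were finite, then for almost all $k$ we would have $k\in K$ iff $k\in K_{h(k)}$, so $A$ would compute $K$.

**Remark 6.** Call an index $e$ *tame* if $W_e$ has some finite size $m$ and $e\le c(m)+u(m)$. If $A$ evades $\psi$, then the witnesses $f,g$ can be chosen so that all values of $f$ are tame.

Indeed, if $K\le_T A$, then $A$ computes $|W_{f(k)}|$, and we replace $f(k)$ by $u(|W_{f(k)}|)$. Otherwise, by Remark 5, the oracle can find for each $k$ some $k'\ge k$ with $f(k')<c(k')$. We then use $f(k'),g(k')$ in place of $f(k),g(k)$. The index $f(k')$ is tame since $c(k')\le c(|W_{f(k')}|)$.

## 3 The Limits of Decisive Learning with Oracles

The next theorem extracts witnesses for evasion from a decisive learner. Sorting languages by $\mathrm{id}$ and disposing of the conjecture $\mathbb N$ are ideas from [2]. Forcing a return by a finite set and a conjectured superset is as in [2, 10]. Using the halting problem to force overgeneralization is in the spirit of [1] and [2, Proposition 23].

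**Theorem 7.** *For every partial $K$-recursive function $\psi$ there is an **EX**-learnable class $\mathcal C_\psi$ with the following property. If $\mathcal C_\psi$ has a partial $A$-recursive **BC**-learner that is decisive on $\mathcal C_\psi$, then $A$ evades $\psi$.*

**Proof.** Call a finite set $D$ *small* if $D\ne\emptyset$ and $\max D<c(\mathrm{id}(D))$. The class $\mathcal C_\psi$ consists of

- all small sets, and
- all sets $W_{\psi(n)}$ such that $\psi(n)$ is defined and $n$ is the least number missing from $W_{\psi(n)}$.

*Claim 1. The class $\mathcal C_\psi$ is **EX**-learnable.*

Let $\psi_t(n)$ be the result of running a fixed program for $\psi(n)$ for $t$ steps with oracle $K_t$, or $0$ if there is no result. Then $\psi_t(n)$ converges to $\psi(n)$ whenever the latter is defined.

On a string with length $t$ and range $D$, the learner computes $n=\mathrm{id}(D)$. If $D\neq\emptyset$ and $\max D<c_t(n)$, it outputs an index for $D$ that depends only on $D$. Otherwise it outputs $\psi_t(n)$.

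On a text for $L\in\mathcal C_\psi$, the number $n$ settles at $\mathrm{id}(L)$. If $L$ is small, the first case eventually applies forever with $D=L$. If $L$ is not small, then $L=W_{\psi(n)}$. Moreover, from some point on $D$ is not small, because either $D=L$ or $\max D$ grows without bound. So the learner converges to $\psi(n)$.

*Claim 2. If a partial $A$-recursive $M$ **BC**-learns $\mathcal C_\psi$ and is decisive on it, then $A$ evades $\psi$.*

By Remark 3 we may assume $K\not\le_T A$. Suppose first that $\mathbb N\setminus\{n\}\notin\mathcal C_\psi$ for all $n\ge n_0$. For these $n$, the value $\psi(n)$ is not an index of $\mathbb N\setminus\{n\}$. So we can take $f(k)=u(k+n_0)$ and let $g(k)$ be an index of $\mathbb N\setminus\{k+n_0\}$.

Now suppose that $\mathbb N\setminus\{n\}\in\mathcal C_\psi$ for infinitely many $n$. Every string then extends to a text for one of these sets. Hence $M$ is total and decisive.

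There is a string $\tau$ such that $M$ conjectures $\mathbb N$ on no extension of $\tau$. This is trivial if $M$ never conjectures $\mathbb N$. Otherwise, take a string on which it does, and extend it to a string $\tau$ on which $M$ conjectures some set $\mathbb N\setminus\{n\}$. Decisiveness forbids a return to $\mathbb N$ after $\tau$.

For each $k$ there is a string $\sigma\succeq\tau$ with
$$\{0,\dots,k\}\subseteq\mathrm{rng}(\sigma)\subsetneq W_{M(\sigma)}.\tag{1}$$
To see this, choose a large $n$ with $\mathbb N\setminus\{n\}\in\mathcal C_\psi$, extend $\tau$ to a text for this set, and take a long prefix. Condition (1) is r.e. in $A$, so $A$ computes such a string $\sigma_k$ from $k$.

Given $k$, use Remark 5 to find $k'\ge k$ with $\max\mathrm{rng}(\sigma_{k'})<c(k')$. Put $\sigma=\sigma_{k'}$, $D=\mathrm{rng}(\sigma)$ and $e=M(\sigma)$. Since $\mathrm{id}(D)>k'$, the set $D$ is small. Thus $M$ conjectures $D$ on $\sigma\#^t$ for some $t$.

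It follows that $W_e\notin\mathcal C_\psi$. Otherwise we could extend $\sigma\#^t$ to a text for $W_e$, on which $M$ would conjecture $W_e$, then $D$, and then $W_e$ again.

By the choice of $\tau$, the number $n=\mathrm{id}(W_e)$ exists, and $n\ge k$ by (1). As $W_e\notin\mathcal C_\psi$, we have $e\ne\psi(n)$. Let $g(k)=e$, and let $f(k)$ be an index, computed from $e$, of
$$\{x:\{0,\dots,x\}\subseteq W_e\}.$$
This set has exactly $n$ elements. So $f$ and $g$ witness that $A$ evades $\psi$. □

## 4 The Power of Decisive Learning with Oracles

A string $\sigma$ is a *locking sequence* for a learner $M_0$ and a language $L$ if $\mathrm{rng}(\sigma)\subseteq L=W_{M_0(\sigma)}$ and $M_0(\sigma\tau)=M_0(\sigma)$ for all $\tau$ over $L$. We use the following part of Fulk's normal form theorem [9, Theorem 13]; see also [16, Section 3].

> Every **EX**-learnable class has a total recursive **EX**-learner $M_0$ with two properties. First, $M_0$ learns every language for which it has a locking sequence. Second, every text for a language $L$ learned by $M_0$ has a prefix that is a locking sequence for $M_0$ and $L$.

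Our learner follows $M_0$ but lets certain conjectures grow into sets that $M_0$ does not learn. This method is known as *poisoning* [6, 16]. It is used in [2, Theorem 15], from which we also take the rule for selecting prefixes.

The difficulty here is that the oracle does not know the sizes of the sets it names. The resulting poisoned conjectures may therefore coincide. We arrange that equal ones occur consecutively.

**Theorem 8.** *For every **EX**-learnable class $\mathcal C$ there is a partial $K$-recursive function $\psi$ such that every set which evades $\psi$ computes a decisive **EX**-learner for $\mathcal C$.*

**Proof.** Let $M_0$ be a learner for $\mathcal C$ in the above normal form. Let $\mathcal L\supseteq\mathcal C$ be the class of all languages that $M_0$ learns.

Put $B_n=\{\langle i,x\rangle:i\le n,\ x\in\mathbb N\}$ and $B_{-1}=\emptyset$. A string $\eta$ over $B_n$ is *stable on $B_n$* if $M_0(\eta\tau)=M_0(\eta)$ for all $\tau$ over $B_n$. Call $n$ *closed* if such a string exists, and *open* otherwise.

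*Claim 1. There are uniformly r.e. sets $P(n,j)$ and a partial $K$-recursive function $\theta$ with the following properties.*

(a) *If $n$ is open, then $P(n,j)=B_n$ for all $j$.*

(b) *If $n$ is closed, there is a number $z_n$ with $P(n,j)=B_n\setminus\{\langle n,z_n+j\rangle\}$ for all $j$.*

(c) *If $P(n,j)\in\mathcal L$, then $\theta(n)=j$.*

Fix $n$. Let $\eta^s$ be the string $\eta$ over $B_n$ of least code such that $M_0(\eta')=M_0(\eta)$ for every extension $\eta'$ of $\eta$ over $B_n$ with code at most $s$. It can be computed from $n$ and $s$, and its code is nondecreasing in $s$. Let $r^s$ be the first stage $r$ with $\eta^r=\eta^s$, and let $z^s=1+\max(\mathrm{rng}(\eta^s)\cup\{r^s\})$. Define
$$P(n,j)=B_{n-1}\cup\{\langle n,x\rangle:(\exists s\ge x)\,[x\ne z^s+j]\}.$$

If $n$ is open, then $z^s$ tends to infinity, which gives (a). If $n$ is closed, let $\eta_n$ be the least string stable on $B_n$, and let $r$ be the first stage with $\eta^r=\eta_n$. From stage $r$ on, $z^s$ has a constant value $z_n>r$. This gives (b), and it also shows that $\mathrm{rng}(\eta_n)\subseteq P(n,j)$.

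To compute $\theta(n)$ with oracle $K$, search for $\eta_n$ and determine $z_n$. Then search for the least $j$ with $\langle n,z_n+j\rangle\notin W_{M_0(\eta_n)}$ and output it.

Suppose $P(n,j)\in\mathcal L$. Then $n$ is closed, since otherwise $P(n,j)=B_n$ would have a locking sequence, which would be stable on $B_n$. On a text for $P(n,j)$ beginning with $\eta_n$, the learner $M_0$ converges to $M_0(\eta_n)$. Hence $W_{M_0(\eta_n)}=P(n,j)$ and $\theta(n)=j$. This proves the claim.

Parts (a) and (b) imply, for all $j,j'$,
$$\{0,\dots,n-1\}\subseteq P(n,j),\qquad\text{and}\qquad P(n,j)\subsetneq P(n',j')\ \text{ if } n<n'.\tag{2}$$

**The function $\psi$.** A string $\sigma$ is *refuted at stage $s$* if $M_0(\sigma\tau)\ne M_0(\sigma)$ for some $\tau$ over $W_{M_0(\sigma),s}$ of length at most $s$. Call a stage $r\ge1$ *$m$-active* if at least one of the following holds:

1. a number $\le m$ enters $K$ at stage $r$;
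2. a string with code $\le m$ is refuted for the first time at stage $r$;
3. $W_{e,r}\ne W_{e,r-1}$ and $|W_{e,r}|\le m$ for some $e\le c_r(m)+u(m)$.

This is a decidable relation. For each $m$ there are only finitely many $m$-active stages, and each of them is also $(m+1)$-active. Let
$$b_s(m)=m+1+\max\bigl(\{0\}\cup\{r\le s:r\text{ is $m$-active}\}\bigr).$$
Then $b_s(m)$ is nondecreasing in $s$ and strictly increasing in $m$. Its limit $b(m)$ is $K$-recursive. Define
$$\psi(m)=\text{the first component of the pair }\theta(b(m)).$$

Let $A$ evade $\psi$ by $f$ and $g$. By Remark 6, we may assume that all values of $f$ are tame. Put
$$m(\ell,s)=\max_{k\le\ell}|W_{f(k),s}|,\qquad n(\ell,s)=b_s(m(\ell,s)).$$
Both functions are nondecreasing in both arguments. Their limits in $s$ are written $m(\ell)$ and $n(\ell)$. Thus $m(\ell)\ge\ell$ and $n(\ell)=b(m(\ell))\ge1$.

*Claim 2.* (a) *If $s\ge n(\ell)$, then $n(\ell,s)=n(\ell)$.*

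(b) *If $n(\ell,s)=n(\ell)$, then $m(\ell,s)=m(\ell)$, and any string with code $\le\ell$ that is not refuted at stage $s$ is never refuted.*

Write $m=m(\ell)$ and $n(\ell)=m+1+r^*$, so that no stage after $r^*$ is $m$-active. Choose $k\le\ell$ with $|W_{f(k)}|=m$. For $r>r^*$ we have $c_r(m)=c(m)$ by condition 1. Since $f(k)$ is tame, a change of $W_{f(k)}$ at such a stage would make that stage $m$-active by condition 3. Hence $m(\ell,s)=m$ for all $s\ge r^*$, and (a) follows.

For (b), observe that $n(\ell,s)\le b_s(m)\le b(m)$. Equality throughout forces $m(\ell,s)=m$ and $s\ge r^*$. The assertion about strings now follows from condition 2, because $\ell\le m$.

**The conjectures.** Given $\ell$ and $s$, let $r$ be the first stage with $m(\ell,r)=m(\ell,s)$. Let $k(\ell,s)$ be the least $k\le\ell$ with $|W_{f(k),r}|=m(\ell,s)$. This number depends only on $\ell$ and $m(\ell,s)$. Its limit $k(\ell)$ satisfies $|W_{f(k(\ell))}|=m(\ell)$. Define
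$$Q_\ell=\bigcup_s P\bigl(n(\ell,s),\langle g(k(\ell,s)),\ell\rangle\bigr).$$

*Claim 3. We have $Q_\ell=P\bigl(n(\ell),\langle g(k(\ell)),\ell\rangle\bigr)$ and $Q_\ell\notin\mathcal L$.*

By Claim 2(b), all terms of the union with $n(\ell,s)=n(\ell)$ equal the stated set. By (2), the other terms are subsets of it. If $Q_\ell$ were in $\mathcal L$, Claim 1(c) would give $\theta(b(m(\ell)))=\langle g(k(\ell)),\ell\rangle$. Then $\psi(|W_{f(k(\ell))}|)=g(k(\ell))$, contrary to the choice of $f$ and $g$. This proves the claim.

For a string $\sigma$ with code $\ell$ and a number $v$, consider the following enumeration. At each stage $s$ with $n(\ell,s)\le v$, enumerate $W_{M_0(\sigma),s}$. Once a stage with $n(\ell,s)>v$ is reached, enumerate $Q_\ell$.

This procedure needs only $\sigma$, $v$ and the finitely many values $f(k),g(k)$ with $k\le\ell$. So $A$ computes an ordinary r.e. index $h(\sigma,v)$ for it. We have
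$$W_{h(\sigma,v)}=\begin{cases}W_{M_0(\sigma)}&\text{if }v\ge n(\ell),\\ Q_\ell&\text{if }v<n(\ell).\end{cases}\tag{3}$$
In the second case, Claim 2(a) shows that the switch happens by stage $n(\ell)$. All numbers enumerated before it are therefore below $n(\ell)$, and they lie in $Q_\ell$ by (2).

**The learner.** A prefix $\sigma$ of a string $\rho$ is *eligible for $\rho$* if

- $M_0$ is constant on the strings $\sigma'$ with $\sigma\preceq\sigma'\preceq\rho$,
- $\mathrm{rng}(\sigma)\subseteq W_{M_0(\sigma),|\rho|}$, and
- $\sigma$ is not refuted at stage $|\rho|$.

Call $\rho$ *good* if it has an eligible prefix. In that case let $\sigma_\rho$ be the shortest one, let $\ell_\rho$ be its code, and put
$$v_\rho=n(\ell_\rho,|\rho|),\qquad M(\rho)=h(\sigma_\rho,v_\rho).$$
On any other string, $M$ repeats its output on the longest good prefix. If there is no good prefix, $M$ outputs a fixed index of $I=P(0,j_0)$, where $j_0$ is a fixed number with $j_0\ne\theta(0)$. Thus $M$ is total and $A$-recursive. By Claim 1(c) and (2), the set $I$ is outside $\mathcal L$ and differs from every $Q_\ell$.

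Call a good string $\rho$ *sound* if $v_\rho=n(\ell_\rho)$, and *poisoned* otherwise. If $\rho$ is sound, then (3) and Claim 2(b) show that $\sigma_\rho$ is a locking sequence for $M_0$ and $W_{M(\rho)}$. Hence $W_{M(\rho)}\in\mathcal L$. If $\rho$ is poisoned, then $W_{M(\rho)}=Q_{\ell_\rho}\notin\mathcal L$.

*Claim 4. If $\rho\preceq\rho'$ are good, then $\sigma_\rho\preceq\sigma_{\rho'}$, $\ell_\rho\le\ell_{\rho'}$ and $v_\rho\le v_{\rho'}$.*

Only the first assertion needs proof. If it fails, then $\sigma_{\rho'}$ is a proper prefix of $\sigma_\rho$. The learner $M_0$ is constant between $\sigma_{\rho'}$ and $\rho$, so
$$\mathrm{rng}(\sigma_{\rho'})\subseteq\mathrm{rng}(\sigma_\rho)\subseteq W_{M_0(\sigma_{\rho'}),|\rho|}.$$
Also $\sigma_{\rho'}$ is not refuted at stage $|\rho|\le|\rho'|$. So it is eligible for $\rho$, contradicting the minimality of $\sigma_\rho$.

*Claim 5. The learner $M$ **EX**-learns $\mathcal L$.*

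A text for $L\in\mathcal L$ has a prefix $\sigma_0$ that is a locking sequence for $M_0$ and $L$. This string is eligible for all sufficiently long prefixes $\rho$ of the text. By Claim 4, $\sigma_\rho$ settles at some $\sigma\preceq\sigma_0$, and $M_0(\sigma)=M_0(\sigma_0)$. Let $\ell$ be the code of $\sigma$. Then $v_\rho$ settles at $n(\ell)$. So $M$ converges to $h(\sigma,n(\ell))$, which is an index of $L$ by (3).

*Claim 6. The learner $M$ is decisive.*

Let $\rho_1\preceq\rho_2\preceq\rho_3$ and $W_{M(\rho_1)}=W_{M(\rho_3)}=L$. If $L=I$, then $\rho_3$ has no good prefix, so $M$ also conjectures $I$ on $\rho_2$. Otherwise, replace each $\rho_i$ by its longest good prefix, and write $\sigma_i,\ell_i,v_i$ for the associated values. There are two cases.

*Case 1: $L\in\mathcal L$.* Then $\rho_1$ and $\rho_3$ are sound. Since $\sigma_1$ is a locking sequence for $L$ and $\mathrm{rng}(\sigma_3)\subseteq L$, the learner $M_0$ is constant between $\sigma_1$ and $\sigma_3$. It is also constant between $\sigma_3$ and $\rho_3$. As $\sigma_1$ is eligible for $\rho_1$ and never refuted, it is eligible for $\rho_3$. By Claim 4, $\sigma_1=\sigma_2=\sigma_3$. Now $n(\ell_1)=v_1\le v_2\le n(\ell_1)$, so $M(\rho_2)=M(\rho_1)$.

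*Case 2: $L\notin\mathcal L$.* Then $\rho_1$ and $\rho_3$ are poisoned, and $Q_{\ell_1}=Q_{\ell_3}$. By (2), $n(\ell_1)$ and $n(\ell_3)$ have a common value $n$. By monotonicity, $n(\ell_2)=n$. Since $v_2\le v_3<n$, the string $\rho_2$ is poisoned too, and its conjecture is $Q_{\ell_2}$. If $n$ is open, all three conjectures equal $B_n$. If $n$ is closed, Claims 1(b) and 3 show that $\ell_1=\ell_3$. Hence $\ell_2=\ell_1$, and again the three conjectures agree. □

This also completes the proof of Theorem 4.

## 5 Incomplete, Hyperimmune-Free and Low Oracles

Questions about the degrees of decisive learners can now be treated without reference to learning. We begin with the oracles below the halting problem.

**Theorem 9.** *If $A<_T K$, then some **EX**-learnable class $\mathcal C$ has no partial $A$-recursive **BC**-learner that is decisive on $\mathcal C$.*

**Proof.** By Theorem 7 it suffices to construct a $K$-recursive $\psi$ that $A$ does not evade. At step $n$, look for the least index $i\le n$, not yet served, for which there is a $k\le n$ such that
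$$\varphi_i^A(k)\text{ halts within }c(n)\text{ steps with a value }\langle e,y\rangle,\quad\text{where }|W_e|=n.$$
If there is one, take the least such $k$, put $\psi(n)=y$, and declare $i$ served. Otherwise put $\psi(n)=0$. The construction is $K$-recursive, since $A$, $c$ and the relation $|W_e|=n$ are.

Suppose that $A$ evades $\psi$ by $f$ and $g$, and let $\varphi_i^A(k)=\langle f(k),g(k)\rangle$ for all $k$. By Remark 5, this computation takes fewer than $c(k)$ steps for infinitely many $k$. For each such $k\ge i$, the index $i$ meets the displayed condition at step $|W_{f(k)}|\ge k$. This happens at infinitely many steps, and each smaller index is served at most once. So $i$ is eventually served. Then $\psi(|W_{f(k)}|)=g(k)$ for some $k$, a contradiction. □

**Remark 10.** The assumption $A<_T K$ cannot be weakened to $K\not\le_T A$. Suppose that $A$ computes a function $d$ with $d(x)\ne\varphi^K_x(x)$ for all $x$. By the s-m-n theorem, for each partial $K$-recursive $\psi$ there is an $A$-recursive $g$ with $g(k)\ne\psi(k)$ for all $k$. Taking $f=u$ shows that $A$ is evasive.

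It is well known that such a $d$ need not compute $K$. Independent uniform choices of $d(x)<2^{x+2}$ give such a function with probability at least $1/2$, while the result computes $K$ with probability $0$ [19].

Recall that $A$ has *hyperimmune-free degree* if every total $A$-recursive function is bounded by a recursive one. The last part of the next proof is a version of Kautz's fireworks argument [14]; see [3] for an exposition and [13] for related results on jumps and hyperimmunity.

**Theorem 11.** *There is an **EX**-learnable class $\mathcal C$ such that, for no $A$ of hyperimmune-free degree, $\mathcal C$ has a partial $A$-recursive **BC**-learner that is decisive on $\mathcal C$.*

**Proof.** By Theorem 7 it suffices to find one partial $K$-recursive $\psi$ that no such $A$ evades.

*Claim. There is a total $K$-recursive $\gamma$ with the following property. For every total $\varphi_a$ and every $i$ there is a $k$ such that $\gamma(|W_e|)=i$ whenever $e\le\varphi_a(k)$ and $k\le|W_e|<\infty$.*

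Give each requirement $r=\langle a,i\rangle$ a marker $k_r$, initially equal to $r$. At step $n$, requirement $r$ *claims* $n$ if $k_r\le n$, the value $\varphi_a(k_r)$ is defined, and $|W_e|=n$ for some $e\le\varphi_a(k_r)$. The least claiming requirement $r$ *acts*: it sets $\gamma(n)=i$ and replaces $k_{r'}$ by $\max\{k_{r'},n+1\}$ for all $r'>r$. If no requirement claims $n$, put $\gamma(n)=0$. Only requirements $r\le n$ can claim $n$, so the construction is $K$-recursive.

While its marker is fixed, a requirement claims only finitely many numbers. By induction, every requirement acts finitely often and every marker settles. Let $k$ be the final value of $k_r$. No smaller requirement acts at a step $n\ge k$, since that would move $k_r$ beyond $k$. So $k_r=k$ at all these steps, and $r$ acts at each of them that it claims. This proves the claim.

Next, put $x_{i,0}=i$. If $\varphi_i(x_{i,q})$ halts in exactly $t$ steps, put $x_{i,q+1}=x_{i,q}+t+1$. The relation $x_{i,q}=x$ is decidable and implies $i,q\le x$. If the sequence for $i$ has a last term $x_{i,q}$, let $\delta(i)$ be the first component of the pair $q$. Otherwise $\delta(i)$ is undefined. Then $\delta$ is partial $K$-recursive, and we let $\psi(n)=\delta(\gamma(n))$.

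Suppose that $A$ has hyperimmune-free degree and evades $\psi$ by $f$ and $g$. Since $f$ has a recursive bound, the claim gives for each $i$ some $k$ with $\gamma(|W_{f(k)}|)=i$. Let $d(i)=g(k)$ for the least such $k$. Then $d\le_T A\oplus K$ and $d(i)\ne\delta(i)$ for all $i$. By the limit lemma, $d$ has an $A$-recursive approximation $d_s$.

Compute $F(x)$ as follows. For every pair $i,q$ with $x_{i,q}=x$, run two processes in parallel until one ends:

- the computation of $\varphi_i(x)$;
- a search for some $s\ge x$ such that $d_s(i)$ differs from the first component of $q$.

If $\varphi_i(x)$ diverges, that component is $\delta(i)\ne d(i)$, so the search ends. Let $F(x)$ be the least number exceeding all values $\varphi_i(x)$ obtained. Thus $F$ is total and $A$-recursive.

Let $\varphi_i$ be total. Choose $q$ with first component $d(i)$, so large that $d_s(i)=d(i)$ for all $s\ge x_{i,q}$. For this pair the search never ends, so $F(x_{i,q})>\varphi_i(x_{i,q})$. Hence $F$ has no recursive bound, a contradiction. □

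In contrast to Theorem 11, the class in Theorem 9 has to depend on the oracle. Recall that $A$ is *low* if $A'\le_T K$.

**Theorem 12.** *Every **EX**-learnable class has a decisive **EX**-learner that is recursive in a low set.*

**Proof.** By Theorem 8 it suffices to show that every partial $K$-recursive $\psi$ is evaded by a low set. We force the jump by finite extensions, in the usual way, inside a sequence of long intervals.

For $i\le a$ and $F\subseteq[0,a]$, define a search $S(i,F,a)$. It succeeds at the first stage $r\ge1$ for which there is a set $E\subseteq(a,r]$ such that $\varphi_i^{F\cup E}(i)$ halts within $r$ steps and queries only numbers $\le r$. It then returns the first such $E$. Let $d_s(a)$ be the last stage $\le s$ at which one of the finitely many searches with parameter $a$ succeeds, or $0$ if there is none. Put
$$a_{0,s}=0,\qquad a_{t+1,s}=a_{t,s}+1+d_s(a_{t,s}).$$
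By induction, the limits $a_0<a_1<\cdots$ exist. Every successful search with parameter $a_t$ succeeds at a stage below $a_{t+1}$.

The set $Z=\{a_0,a_1,\dots\}$ is co-r.e. Indeed, if the sequence changes at stage $s$, then its first changed term and all later terms exceed $s$. So a number $x\le s$ that occurs in the sequence at stage $s$ also occurs at stage $s-1$. Hence $x\in Z$ iff $x$ occurs at every stage $s\ge x$.

It follows that the sets $V_x=\{w:[x,w]\cap Z=\emptyset\}$ are uniformly r.e., where $[x,w]$ is empty for $w<x$. The size of $V_x$ is the least element of $Z$ that is $\ge x$. If $\psi$ is defined on only finitely many members of $Z$, then the sets $V_x$ for large $x$ show that $\emptyset$ evades $\psi$.

Otherwise there is a $y\in\{0,1\}$ such that, for infinitely many $t$, the value $\psi(a_{t+1})$ is defined and different from $y$. With oracle $K$, list such numbers $t_0<t_1<\cdots$.

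Start with $F_0=\emptyset$. Given $F_i\subseteq[0,a_{t_i}]$, ask $K$ whether $S(i,F_i,a_{t_i})$ succeeds. Let $E$ be the set it returns, or $\emptyset$ if it does not succeed. Put
$$F_{i+1}=F_i\cup E\cup\{a_{t_i+1}\},\qquad A=\bigcup_iF_i .$$
If the search succeeds, its computation queries only numbers below $a_{t_i+1}$, and there $A$ agrees with $F_i\cup E$. So $\varphi_i^A(i)$ halts. Conversely, if $\varphi_i^A(i)$ halts, then the search succeeds, because $A\cap[0,a_{t_i}]=F_i$. Therefore $A'\le_T K$.

The set $A$ is infinite, and each $x\in A$ lies in an interval $(a_{t_i},a_{t_i+1}]$. For such an $x$ we have $|V_x|=a_{t_i+1}\ge x$ and $y\ne\psi(|V_x|)$. Let $f(k)$ be an index of $V_x$ for the least $x\in A$ with $x\ge k$, and let $g(k)=y$. These functions witness that $A$ evades $\psi$. □

## 6 Summary and Further Problems

**Corollary 13.** *Say that $A$ suffices for a class if $A$ computes a decisive learner for it. Each of the following holds for decisive **EX**-learners and for decisive **BC**-learners.*

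(a) *A set suffices for all **EX**-learnable classes iff it is evasive.*

(b) *A set $A\le_T K$ suffices for all **EX**-learnable classes iff $A\equiv_T K$.*

(c) *There is an **EX**-learnable class for which no set of hyperimmune-free degree suffices.*

(d) *For each **EX**-learnable class, some low set suffices.*

**Proof.** Part (a) follows from Theorem 4. Part (b) follows from (a), Remark 3 and Theorem 9. Parts (c) and (d) follow from Theorems 11 and 12. □

So for any one **EX**-learnable class, a weak oracle adapted to that class replaces the ability to return to abandoned hypotheses. Below the halting problem, only complete oracles do this for all such classes.

Two questions remain open here. First, does Theorem 4 hold for the *strongly decisive* learners of [16], which may not return to a language after any change of index? The learner of Theorem 8 may use several consecutive indices for one poisoned set, so the proof does not cover them. Second, does evasiveness become a strictly stronger property if the oracle has to compute the sizes $|W_{f(k)}|$ themselves?
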